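\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Greedy Calibration with Decaying Attention: A Short Proof by Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A list of recommendations is \emph{calibrated} when its mixture of genres matches the interests of its reader. Readers attend most to the top of a list, so this mixture depends on the order of the items. Kleinberg, Ryu and Tardos proved that when each item has one genre and the match is measured by Hellinger overlap, the greedy algorithm is a $2/3$-approximation. They asked whether this bound is tight.

We give a short, self-contained proof of their theorem which yields the better constant $4/5$, for the same algorithm under the same hypotheses. The proof puts a price on each position in the list and sums one inequality over the genres. We also shorten the reduction behind their $(1-1/e)$-approximation for items that are mixtures of genres.
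\end{abstract}

\section{Introduction}

A recommender that ranks items only by relevance can fill a page with a single kind of content, even for a user who enjoys several. One remedy is to score the page as a whole by how well it represents that user. Such pages are often built greedily, from the top down, and it is natural to ask how much is lost by building them this way.

\paragraph*{Calibrated recommendations}
Steck~\cite{Steck} describes a user by a target distribution over genres, and asks for $k$ items whose average genre distribution is close to the target. If all positions count equally, this is a question about sets, to which submodular maximization applies.

\paragraph*{Decaying attention}
Kleinberg, Ryu and Tardos~\cite{KRY} treat the case in which positions carry decreasing weights. Their main theorem~\cite[Theorem~9]{KRY} concerns the \emph{discrete} model, where every item has a single genre: the greedy list has at least $2/3$ of the optimal Hellinger overlap. This exceeds the factor $1-1/e$ available from general submodular methods.

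Their proof turns an optimal list into the greedy list one position at a time, repairing the remaining positions as it goes. Depending on how much weight the chosen genre has still to receive, it either moves a suitable group of later positions to another genre or bounds a ratio of differences of square roots by calculus. The first alternative has further subcases, both for finding the group and for evaluating the move.

\paragraph*{The present work: Prices in place of exchanges}
We compare the two lists directly. Each greedy step earns value at some rate per unit of attention, and we price a position at the \emph{lowest rate earned from that position onward}. For any set of positions that a genre might have received, one greedy step then supplies both a lower bound on the price of that set and an upper bound on the price of what the genre already held. The rate of this step cancels when the resulting estimates are multiplied. The argument needs no induction, intermediate lists or derivatives, and no case analysis on the sizes of the weights.

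\paragraph*{Overview of results}
Section~\ref{sec:discrete} proves that the greedy algorithm is a $4/5$-approximation in the discrete model. This implies the theorem of~\cite{KRY} and shows that $2/3$ is not tight. The proof uses no outside results. Section~\ref{sec:distributional}, which is independent, revisits the second result of~\cite{KRY}, a $(1-1/e)$-approximation for items with mixed genres. There we rely on the same submodular maximization algorithm as they do, and simplify only the reduction to it.

\section{Related Work}

The model and the greedy algorithm studied here are those of~\cite{KRY}, building on~\cite{Steck}. An earlier paper by Kleinberg, Ryu and Tardos~\cite{KRY22} obtained the factor $1/2$ through a property called ordered submodularity. We know of no previous proof of the $2/3$ bound other than the one in~\cite{KRY}, and of no better bound for this algorithm.

The discrete problem is also a scheduling problem. If positions are jobs and a genre with target probability $p(g)$ is a machine of speed $1/p(g)$, the objective is the sum of the square roots of the machine completion times. Epstein and Levin~\cite{EL} give an efficient polynomial-time approximation scheme for maximizing this sum. More elaborate algorithms therefore come arbitrarily close to the optimum, but this says nothing about the greedy list.

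Bounding an optimal allocation by item prices plus buyer surpluses is a standard use of weak duality. Charging each item its greedy gain underlies the classical factor $1/2$ for submodular objectives~\cite{FNW,LLN}. For concave functions of additive loads, Devanur and Jain~\cite{DJ} use dual prices in the online divisible setting, and Kell and Sun~\cite{KS} use them in the offline indivisible setting; both design their own algorithms. We follow this general scheme. Our contribution is the choice of prices in~\eqref{eq:prices} and the estimate in Lemma~\ref{lem:surplus}.

\section{Problem Statement}

There is a finite set of genres, a target distribution $p$ on it, and $k$ positions with attention weights $w_1\ge\dots\ge w_k\ge0$ summing to $1$. Item $i$ has a genre distribution $q_i$, and a list $\pi=\pi_1\dots\pi_k$ induces the distribution $q(\pi)=\sum_j w_jq_{\pi_j}$. We wish to maximize $G(p,q(\pi))$, where the \emph{overlap measure} $G$ is a nonnegative measure of similarity. The main example is the Hellinger overlap
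\[
G(p,q)=\sum_g\sqrt{p(g)\,q(g)},
\]
which for distributions equals one minus the squared Hellinger distance.

In the \emph{discrete genre model}, every $q_i$ is concentrated on one genre, and a genre may be used any number of times. In the \emph{distributional genre model}, there are $K\ge k$ items with arbitrary distributions $q_i$, and no item may be repeated.

\section{The Discrete Genre Model}\label{sec:discrete}

Positions of weight zero come last and contribute nothing, so we assume $w_k>0$. For $S\subseteq[k]$ and a genre $g$, write
\[
w(S)=\sum_{i\in S}w_i,\qquad v_g(S)=\sqrt{p(g)\,w(S)}.
\]
A list amounts to a partition of $[k]$ into possibly empty sets $S_g$, one for each genre, and its Hellinger overlap is $\sum_g v_g(S_g)$.

\subsection{The Greedy Algorithm and Its Prices}

For $j=1,\dots,k$, the greedy algorithm gives position $j$ to a genre whose value increases the most, breaking ties arbitrarily. Let $\delta_j>0$ be this increase, and call $\rho_j=\delta_j/w_j$ the \emph{rate} of step $j$. Let $A_g$ be the set of positions that genre $g$ holds at the end. Define the \emph{price} of position $i$ by
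\begin{equation}\label{eq:prices}
y_i=w_i\cdot\min_{j\ge i}\rho_j,
\end{equation}
and write $y(S)=\sum_{i\in S}y_i$. We have $0<y_i\le\delta_i$, and the gains $\delta_i$ with $i\in A_g$ are the successive increments in the value of $g$. Hence every initial segment $B$ of $A_g$ satisfies
\begin{equation}\label{eq:telescope}
y(B)\le v_g(B)\qquad\text{and}\qquad y(A_g\setminus B)\le v_g(A_g)-v_g(B).
\end{equation}

\subsection{A $4/5$-Approximation}

Call $v_g(S)-y(S)$ the \emph{surplus} of genre $g$ from the set $S$. The following lemma says that by trading $A_g$ for any other set, a genre could raise its surplus by at most a quarter of its greedy value.

\begin{lemma}\label{lem:surplus}
For every genre $g$ and every $S\subseteq[k]$,
\[
v_g(S)-y(S)\le\tfrac54\,v_g(A_g)-y(A_g).
\]
\end{lemma}

We deduce the theorem first and then return to the lemma.

\begin{theorem}\label{thm:main}
In the discrete genre model, the Hellinger overlap of the greedy list is at least $4/5$ of the optimum. In particular, the greedy algorithm is a $2/3$-approximation.
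\end{theorem}

\begin{proof}
Let $(S_g)$ be an optimal partition. Apply Lemma~\ref{lem:surplus} with $S=S_g$ and sum over $g$. Both $(S_g)$ and $(A_g)$ partition $[k]$, so the prices cancel, leaving $\sum_g v_g(S_g)\le\frac54\sum_g v_g(A_g)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:surplus}]
For empty $S$, use~\eqref{eq:telescope} with $B=A_g$. Otherwise, among all steps $j\ge\min S$, in $S$ or not, choose one with the smallest rate $\rho=\rho_j$. Let $B=\{i\in A_g:i<j\}$ be the set that $g$ holds just before this step. Put
\[
s=w(S),\qquad b=w(B),\qquad a=v_g(B)=\sqrt{p(g)\,b}.
\]
No step from $\min S$ onward has rate below $\rho$, and every position of $B$ precedes $j$. So~\eqref{eq:prices} gives
\begin{equation}\label{eq:sandwich}
y(S)\ge\rho s\qquad\text{and}\qquad y(B)\le\rho b.
\end{equation}
The algorithm could have given position $j$ to $g$. Since $w_j\le w_{\min S}\le s$ and the square root is concave,
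\begin{equation}\label{eq:greedy}
\rho\;\ge\;\sqrt{p(g)}\,\frac{\sqrt{b+w_j}-\sqrt b}{w_j}
\;\ge\;\sqrt{p(g)}\,\frac{\sqrt{b+s}-\sqrt b}{s}
\;\ge\;\frac{v_g(S)-a}{s}.
\end{equation}

Set $U=v_g(S)-y(S)$ and $Y=y(B)\ge0$. By~\eqref{eq:sandwich}, $U\le\sqrt{p(g)\,s}-\rho s$. This is at most $a$ by~\eqref{eq:greedy}, and at most $p(g)/(4\rho)$ by the AM--GM inequality. Also $Y\le a$ by~\eqref{eq:telescope} and $Y\le\rho b$ by~\eqref{eq:sandwich}. Thus
\[
U\le a,\qquad Y\le a,\qquad UY\le\frac{p(g)}{4\rho}\cdot\rho b=\frac{a^2}{4}.
\]
Expanding $(a-U)(a-Y)\ge0$ gives $a(U+Y)\le a^2+UY\le\frac54a^2$, and so $U+Y\le\frac54a$. (If $a=0$, this is immediate from $U,Y\le a$.) Adding the second inequality of~\eqref{eq:telescope}, we obtain
\[
v_g(S)-y(S)+y(A_g)\;=\;U+Y+y(A_g\setminus B)\;\le\;v_g(A_g)+\tfrac14a\;\le\;\tfrac54\,v_g(A_g).\qedhere
\]
\end{proof}

\section{The Distributional Genre Model}\label{sec:distributional}

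For a set $R\subseteq[K]\times[k]$ of item--position pairs and an item $i$ occurring in $R$, let $\ell_R(i)$ be the earliest position paired with $i$. As in~\cite{KRY}, assume that $G(p,q)$ is defined for all nonnegative vectors $q$, and put
\[
F_G(R)=G\Bigl(p,\ \sum_{i\text{ occurs in }R}w_{\ell_R(i)}\,q_i\Bigr).
\]
The measure $G$ is called \emph{monotone diminishing return} (MDR) when $F_G$ is monotone and submodular. The guarantee in~\cite[Section~5]{KRY} is for MDR measures that are also nondecreasing in each coordinate of $q$, and is proved by way of a laminar matroid. We observe that the MDR property suffices, and that one can use the partition matroid which~\cite{KRY} reserves for lists with repeated items.

As in that paper, the optimization is done by the algorithm of Calinescu, Chekuri, P\'al and Vondr\'ak~\cite{CCPV}. Given oracles for a nonnegative monotone submodular function $F$ and a matroid, it runs in randomized polynomial time and returns an independent set whose expected value is at least $1-1/e$ times the maximum of $F$ over independent sets.

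\begin{theorem}
In the distributional genre model, given an oracle for an MDR overlap measure $G$, one can find in randomized polynomial time a list whose expected overlap is at least $1-1/e$ times the optimum.
\end{theorem}

\begin{proof}
Call $R$ independent if it uses each position at most once, and apply the algorithm of~\cite{CCPV} to $F_G$ on this partition matroid. The pairs of a list $\pi$ without repeats form an independent set of value $G(p,q(\pi))$. So the output $R$ has expected value at least $1-1/e$ times the optimal overlap.

Keep only the earliest pair of each item in $R$. This does not change $F_G$. Then fill the vacant positions with distinct unused items, which is possible because $K\ge k$. By monotonicity this does not decrease $F_G$, and the result is a list without repeats.
\end{proof}

\noindent\textbf{Remark.}
An example in~\cite[Appendix~B.2]{KRY} shows that counting only first occurrences can make an arbitrary submodular function non-submodular. This is no obstacle here, because $F_G$ already counts only first occurrences and its submodularity is the hypothesis.

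\section{Conclusion}

Pricing each position at the lowest greedy rate from that position onward reduces the analysis of greedy calibration to one inequality for each genre, and improves the guarantee from $2/3$ to $4/5$.

We have not determined the exact worst-case ratio. For our prices, the constant in Lemma~\ref{lem:surplus} cannot be lowered: when $p=w=(4/5,1/5)$, equality holds for the first genre and $S=\{2\}$. Yet the greedy list is optimal on that instance. A sharper bound might come from different prices, or from using the fact that the optimal sets of different genres are disjoint.

\begin{thebibliography}{9}

\bibitem{CCPV}
G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak.
Maximizing a monotone submodular function subject to a matroid constraint.
\emph{SIAM J. Comput.} 40(6):1740--1766, 2011.

\bibitem{DJ}
N.~R. Devanur and K.~Jain.
Online matching with concave returns.
In \emph{Proc. STOC}, 2012.

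\bibitem{EL}
L.~Epstein and A.~Levin.
An efficient polynomial time approximation scheme for load balancing on uniformly related machines.
arXiv:1202.4072, 2012.

\bibitem{FNW}
M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey.
An analysis of approximations for maximizing submodular set functions---II.
\emph{Math. Programming Study} 8:73--87, 1978.

\bibitem{KS}
N.~Kell and K.~Sun.
Approximations for allocating indivisible items with concave-additive valuations.
arXiv:2109.00081, 2021.

\bibitem{KRY22}
J.~Kleinberg, E.~Ryu, and \'E.~Tardos.
Ordered submodularity and its applications to diversifying recommendations.
arXiv:2203.00233, 2022.

\bibitem{KRY}
J.~Kleinberg, E.~Ryu, and \'E.~Tardos.
Calibrated recommendations for users with decaying attention.
arXiv:2302.03239, 2023. Numbering follows the version of July 2024.

\bibitem{LLN}
B.~Lehmann, D.~Lehmann, and N.~Nisan.
Combinatorial auctions with decreasing marginal utilities.
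\emph{Games Econom. Behav.} 55(2):270--296, 2006.

\bibitem{Steck}
H.~Steck.
Calibrated recommendations.
In \emph{Proc. RecSys}, pages 154--162, 2018.

\end{thebibliography}

\end{document}
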